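# Class Preserving Strong-monotonic Probabilistic Learning of Indexed Families

Claude

*Autonomous unpublished manuscript*

## The Complete Hierarchy and the Role of Inclusions

### Abstract

We study probabilistic strong-monotonic learning of indexed families from positive data with respect to class preserving hypothesis spaces. Meyer proved that, in this model, success probabilities above 2/3 give no advantage over deterministic learning. She conjectured that above 1/2 the learning power changes only at the probabilities n/(2n−1).

We refute this conjecture and determine all equalities in the hierarchy. Two probabilities 0 < p < q ≤ 1 give the same learning power if and only if p > 2/3. Every rational number in (0, 2/3] is the optimal success probability of a family of finite languages that contains no chain of three languages. The optimum is attained by a proper learner with at most one mind change. The classification also holds when every run of the learner has to be strong-monotonic.

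Chains of two languages cannot be avoided. For inclusion-free families, the positive optimal probabilities are exactly the members of Ambainis' hierarchy for Popperian finite learning, a well-ordered set. In particular, the conjecture is true for these families.

# 1 Introduction, Preliminaries and Results

## 1.1 Introduction

### 1.1.1 Motivation

In Gold's model [7], a learner reads an enumeration of a language, and its hypotheses have to converge to a correct description. The learner is *strong-monotonic* [9] if each hypothesis includes the preceding one. For indexed families [3], the effect of this constraint depends on the hypothesis space (cf. [16]). A *proper* learner uses the given enumeration of the family. A *class preserving* learner may use another enumeration of the same languages. A *class comprising* learner may also use languages outside the family.

If the learner may flip coins and has to succeed with probability p, each model yields a hierarchy of learning classes. The basic question is which reductions of p increase the learning power.

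### 1.1.2 Probabilistic hierarchies

The classical hierarchies have gaps (cf. [2]). For function learning in the limit, the power changes only at the unit fractions [15]. For finite learning, where a single conjecture is allowed, Freivalds [6] showed that the breakpoints above 1/2 are the numbers n/(2n−1). The same holds for Popperian finite learning [5], whose entire hierarchy was determined by Ambainis [1].

Meyer [12, 14] investigated the hierarchies under monotonicity constraints. For strong-monotonic learning, her thesis [14] establishes the following.

- The proper hierarchy is dense in [0,1] (Corollary 2.1.4).
- The class comprising hierarchy collapses above 1/2 (Theorem 2.3.10).
- The class preserving hierarchy collapses above 2/3. It has breakpoints at 2/3 and at 1/2, 1/3, … (Theorem 2.2.9 and Corollary 2.3.6).

Her density proof hides from the learner which indices denote the minimal languages. This obstacle disappears once the learner may choose the enumeration. In her concluding chapter, Meyer conjectures that the class preserving hierarchy is discrete above 1/2, with the breakpoints n/(2n−1). The oracles needed to replace the coin in this range are studied in [13]. To our knowledge, the structure of the hierarchy itself has remained open.

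## 1.2 Preliminaries

An *indexed family* is a sequence 𝓛 of nonempty languages over a finite alphabet Σ with uniformly decidable membership. A *hypothesis space* is also a uniformly decidable sequence of languages. It is *class preserving* for 𝓛 if it has the same range as 𝓛. We often identify a hypothesis with the language it denotes. A *text* for L is an infinite sequence of strings with range L.

A *probabilistic inductive inference machine* (PIM) P reads a text and has access to a coin-oracle C ∈ {0,1}^∞. We write Pr for the fair coin measure. The run P^C on a text for L is *successful* if its hypotheses increase with respect to ⊆ and converge to an index for L. Thus a successful run outputs only subsets of L.

Following [14], we write 𝓛 ∈ SMON_prob(p) if, for some class preserving hypothesis space, some PIM is successful with probability at least p on every text for every language of 𝓛. The prefix E indicates that the hypothesis space is 𝓛 itself. The superscript *st* indicates that the hypotheses increase on every run on such a text, whether or not the run is successful.

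By delaying outputs, we may assume that a machine makes at most |σ| steps on a finite input σ. A machine can sample any finite rational distribution, remaining silent until the sampling ends. A set of coin-oracles is *clopen* if it is a finite union of cylinders.

**Definition 1.2.1.** Let 𝓛 be an indexed family.

(A) The *height* of 𝓛 is the supremum of the sizes of the ⊂-chains in its range. A family of height 1 is *inclusion-free*.

(B) A number r ∈ [0,1] is the *critical probability* of 𝓛 if, for all p ∈ (0,1], we have 𝓛 ∈ SMON_prob(p) iff p ≤ r.

We use the following result.

**Theorem 1.2.2** (Meyer [14, Theorem 2.2.9]). *If p > 2/3, then every family in SMON_prob(p) has a deterministic class preserving strong-monotonic learner.*

## 1.3 Results

In Section 2 we show that every rational r ∈ (0, 2/3] is the critical probability of a family of height at most 2. For example, 5/8 is a breakpoint, although it lies strictly between the conjectured neighbours 3/5 and 2/3. It follows that, for 0 < p < q ≤ 1,

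$$SMON_{prob}(p)=SMON_{prob}(q)\iff p>2/3 .$$

Hence Theorem 1.2.2 describes the only collapse in the hierarchy. The same equivalence holds for the *st* classes, where our witnesses have height at most 3. All witnesses consist of finite languages, so a deterministic class comprising learner identifies them by conjecturing the data seen so far.

In Section 3 we show that the positive critical probabilities of inclusion-free families are exactly the members of Ambainis' hierarchy. Thus these probabilities form a well-ordered set at height 1 and are dense in (0, 2/3] at height 2.

Splitting a language after the learner has committed to it, and keeping part of the probability in reserve, are techniques from [6] and [14]. Our new step is to split a small language only after the languages above it have been split. The requirement that the first hypothesis be contained in the second then turns learning into a labelling problem, whose value we can prescribe.

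# 2 Class Preserving Learning with probability p ≤ 2/3

## 2.1 A labelling problem

The following lemma is a variant of the two-query long code test (cf. [4, 8, 10]), and part (b) is the standard Fourier estimate for that test. The additional bit vector π makes (a) hold exactly for each single constraint.

**Lemma 2.1.1.** *Given n ≥ 2 and a rational γ ∈ (1/n, 1], one can compute a finite set V, nonempty sets Γ(c) ⊆ V for c ∈ V, shifts d(c,v) ∈ ℤₙ for v ∈ Γ(c), and a rational distribution 𝒟 on maps g: V → ℤₙ with the following properties.*

*(a) For g drawn from 𝒟, each value g(v) is uniform. For all c ∈ V, v ∈ Γ(c) and j ∈ ℤₙ,*

$$\Pr[\,g(v)=j\ \text{and}\ g(c)=j-d(c,v)\,]=\gamma/n .$$

*(b) Let f, g: V → ℤₙ be arbitrary. If c ∈ V and then v ∈ Γ(c) are chosen uniformly, then*

$$\Pr[\,f(v)=g(c)+d(c,v)\,]\le\gamma .$$

PROOF. Write γ = ρ + (1−ρ)/n and ρ = 1 − K/N with integers 0 ≤ K < N. Set V = {0,1}^N × ℤₙ^N. For c = (π,s) and v = (π′,s′), let v ∈ Γ(c) iff

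- the set T = {t | π_t ≠ π′_t} has exactly K elements, and
- there is a d ∈ ℤₙ with s′_t = s_t + d for all t ∉ T.

Since K < N, this d is unique. We call it d(c,v).

To sample from 𝒟, choose t ∈ {1,…,N} and x₀, x₁ ∈ ℤₙ independently and uniformly, and set $g(\pi,s)=s_t+x_{\pi_t}$. Every value of g is uniform. With probability ρ we have t ∉ T, and then g(v) = g(c) + d(c,v). If t ∈ T, then g(c) and g(v) are independent. So the probability in (a) is ρ/n + (1−ρ)/n² = γ/n.

For (b), generate (c,v) by choosing π, s, T and d independently and uniformly. Let π′ differ from π exactly on T, and let s′ = s + (d,…,d) + ξ, where ξ is uniform among the vectors vanishing outside T. Note that T is independent of π, and also independent of π′.

Let ζ = e^{2πi/n}, and fix ℓ ∈ ℤₙ with ℓ ≠ 0. Consider the Fourier expansions

$$\zeta^{\ell f(\pi,s)}=\sum_{\alpha\in\mathbb Z_n^N}\Phi_\pi(\alpha)\zeta^{\alpha\cdot s},\qquad \zeta^{\ell g(\pi,s)}=\sum_{\alpha\in\mathbb Z_n^N}\Psi_\pi(\alpha)\zeta^{\alpha\cdot s}.$$

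For fixed π and T, averaging over s, d and ξ gives

$$\mathbb E\,\zeta^{\ell(f(v)-g(c)-d)}=\sum_{\alpha:\ \sum_t\alpha_t=\ell,\ \alpha|_T=0}\Phi_{\pi'}(\alpha)\overline{\Psi_\pi(\alpha)} .$$

Bound each summand in absolute value by $(|\Phi_{\pi'}(\alpha)|^2+|\Psi_\pi(\alpha)|^2)/2$, and now average over π and T. A vector α with coordinate sum ℓ has a nonzero coordinate, so it vanishes on T with probability at most ρ. By Parseval's identity, the full expectation has absolute value at most ρ. Therefore

$$\Pr[f(v)=g(c)+d]=\frac1n\sum_{\ell\in\mathbb Z_n}\mathbb E\,\zeta^{\ell(f(v)-g(c)-d)}\le\frac{1+(n-1)\rho}{n}=\gamma .\qquad\diamond$$

## 2.2 The probabilistic hierarchy

**Theorem 2.2.1.** *Let (r_m) be a recursive sequence of rationals in (0, 2/3]. There are indexed families 𝓛 and 𝓛⁺ of finite languages, of height at most 2 and 3 respectively, such that the following holds for every p ∈ (0,1].*

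*(a) If p ≤ r_m for almost all m, then $\mathcal L\in ESMON_{prob}(p)$, with at most one mind change on each run, and $\mathcal L^+\in ESMON^{st}_{prob}(p)$.*

*(b) If p > r_m for infinitely many m, then neither 𝓛 nor 𝓛⁺ belongs to $SMON_{prob}(p)$.*

PROOF. We first describe the idea. We wait until the opposing machine has committed to a small language A and, on different continuations of the input, to larger languages B_v, v ∈ V. Then each B_v is split into n versions. Since hypotheses must belong to the family, each coin-oracle thereby defines a labelling of V. Finally A is split. The inclusions between its versions and those of the B_v are chosen so that the labellings fit them badly. For probabilities of at most 1/2, some preliminary binary splits use up part of the opponent's probability.

*Parameters.* Let (P_e, G_e) enumerate all pairs of a PIM and a partial recursive 0-1-valued function, the latter regarded as a membership test for hypotheses. Both families consist of blocks, one for each pair (m,e) with e ≤ m. Different blocks use disjoint sets of strings.

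Fix a block and put r = r_m. Since 1/r ≥ 3/2, we can write

$$\frac1r=\frac k2+2-\delta\qquad\text{with }k\in\mathbb N,\ 0<\delta\le\frac12. \tag{1}$$

Set n = ⌊1/δ⌋ and γ = nδ. Then n ≥ 2 and 1/n < n/(n+1) < γ ≤ 1. Take V, Γ, d and 𝒟 from Lemma 2.1.1.

*Tokens.* The block uses the following tokens, arranged in layers.

| Layer | Tokens |
|---|---|
| 0 | a |
| i, for 1 ≤ i ≤ k | u_{i,0}, u_{i,1} |
| k+1 | b_v, v ∈ V |
| k+2 | y_j, j ∈ ℤₙ |
| k+3 | z_j, j ∈ ℤₙ |

A procedure 𝓘 *releases* the layers in order, but may get stuck before it has released all of them. If the layer of a token x is released at computation step t, then x stands for a string coding (m,e,x,t). Tokens that are never released are omitted from all languages.

The procedure uses a subroutine Search(σ, w, Ω), where σ is a finite sequence, w is a string and Ω is clopen. By dovetailing, it looks for

- a sequence σ′ = σw^s with s ≥ 1,
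- a clopen set X ⊆ Ω with Pr(X) > r, and
- for each C ∈ X, a hypothesis H(C) that P_e^C outputs while reading σ′, and for which G_e confirms w ∈ H(C).

Here H(C) depends only on the first |σ′| coin flips, so (σ′, X, H) is a finite object. Search returns the first such triple it finds.

**Procedure 𝓘.** Release layer 0. Let σ₀ be empty, w₀ = a and Ω₀ = {0,1}^∞.

*Stage i, for 1 ≤ i ≤ k.* Let (σ_i, X_i, H_i) be the result of Search(σ_{i−1}, w_{i−1}, Ω_{i−1}). Release layer i. For b = 0, 1, compute

$$X_{i,b}=\{C\in X_i\mid u_{i,b}\in H_i(C)\}.$$

Choose a bit α_i with $\Pr(X_{i,1-\alpha_i})\ge\Pr(X_{i,\alpha_i})$. Set $w_i=u_{i,\alpha_i}$ and $\Omega_i=\Omega_{i-1}\setminus X_{i,1-\alpha_i}$.

*Stage k+1.* Set Ω = Ω_k. Let (σ, X, H) be the result of Search(σ_k, w_k, Ω). Release layer k+1.

*Stage k+2.* For each v ∈ V, let (σ^v, Y_v, H^v) be the result of Search(σ, b_v, Ω). When all these searches have ended, release layer k+2.

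*Stage k+3.* For C ∈ X, compute f_C: V → ℤₙ as follows. If C ∈ Y_v and some y_j lies in H^v(C), let f_C(v) be the least such j. Otherwise let f_C(v) = 0. Choose a vertex c ∈ V minimizing the finite sum

$$W(c)=\int_X\ \max_{i\in\mathbb Z_n}\ \frac{|\{v\in\Gamma(c)\mid f_C(v)=i+d(c,v)\}|}{|\Gamma(c)|}\ d\Pr(C).$$

Release layer k+3.

**end**

For each C, apply Lemma 2.1.1(b) to f_C and to a map assigning a maximizing i to every vertex. This shows that the average of W over V is at most γ Pr(X). Hence the chosen vertex satisfies

$$W(c)\le\gamma\Pr(X). \tag{2}$$

*Languages.* For β ∈ {0,1}^k, let $U_\beta=\{a,u_{1,\beta_1},\dots,u_{k,\beta_k}\}$. For g: V → ℤₙ, v ∈ V and j ∈ ℤₙ, set

$$A(\beta,g)=U_\beta\cup\{z_{g(c)}\},$$

$$B(\beta,v,j)=U_\beta\cup\{b_v,y_j\}\cup\begin{cases}\{z_{j-d(c,v)}\},&\text{if }v\in\Gamma(c),\\ \{z_i\mid i\in\mathbb Z_n\},&\text{otherwise.}\end{cases}$$

The vertex c matters only if layer k+3 is released, and in that case c is defined. We write A(β,i) if g is constantly i.

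The block of 𝓛 consists of all these languages, indexed by their parameters. The block of 𝓛⁺ contains, in addition, all unions A(β,g) ∪ B(β,v,j). We call a language *new* if it occurs in 𝓛⁺ but not in 𝓛.

**Claim 1.** *𝓛 and 𝓛⁺ are indexed families of height at most 2 and 3, respectively.*

*Proof (of the claim).* To decide membership of a string coding (m,e,x,t), run 𝓘 for t steps and check whether the layer of x is released at step t. If this is the last layer, then c is known by that time.

Within a block, the A-languages all have the same cardinality. An inclusion between two B-languages forces them to agree on the layers up to k+2, and hence to be equal. So 𝓛 is a union of two antichains.

A new language has the form B(β,v,j) ∪ {z_i}, where all layers are released, v ∈ Γ(c) and i ≠ j − d(c,v). Such a language is maximal in 𝓛⁺. Thus the new languages form a third antichain. This proves the claim.

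**Claim 2.** *A single PIM P properly identifies each block of 𝓛 strong-monotonically with probability at least r_m, with at most one mind change.*

*Proof (of the claim).* The first input string reveals the block.

**PIM P.** Draw independently a map g from 𝒟, a uniform β′ ∈ {0,1}^k, and a role ℓ ∈ {0,…,k,∞}. Role 0 has probability r, each of the roles 1,…,k has probability r/2, and role ∞ has probability r(1−δ). By (1), these numbers sum to 1.

(A) If ℓ ≤ k, wait until the input shows tokens $u_{1,\beta_1},\dots,u_{\ell,\beta_\ell}$. Put $\hat\beta=(\beta_1,\dots,\beta_\ell,\beta'_{\ell+1},\dots,\beta'_k)$ and output $A(\hat\beta,g)$. After that, as soon as the input contains some b_v, output $B(\hat\beta,v,g(v))$.

(B) If ℓ = ∞, wait until the input shows $u_{1,\beta_1},\dots,u_{k,\beta_k}$. As soon as it also contains some b_v and some y_j, output B(β,v,j) and stop. If, while waiting for these two tokens, the input contains a token of the last layer, output A(β,i) for the first such token z_i.

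**end**

Let L be the target, let λ be the last released layer, and put μ = min(λ,k). Call a run *good* if ℓ ≤ μ and the first μ bits of $\hat\beta$ are those of L. This event is independent of g, and its probability is

$$r2^{-\mu}+\sum_{\ell=1}^{\mu}\frac r2\,2^{\ell-\mu}=r .$$

If L contains no token of the last two layers, then every good run is successful.

Otherwise, every run with role ∞ is successful. If L = A(β,i), a good run is successful when g(c) = i. If L = B(β,v,j), a good run is successful when g(v) = j and A(β,g) ⊆ L. This inclusion is automatic unless the last layer is released and v ∈ Γ(c), in which case it means g(c) = j − d(c,v).

By Lemma 2.1.1(a), a good run is therefore successful with conditional probability at least γ/n = δ. The total success probability is at least r(1−δ) + rδ = r. This proves the claim.

**Claim 3.** *A single PIM P⁺, all of whose runs are strong-monotonic, properly identifies each block of 𝓛⁺ with probability at least r_m.*

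*Proof (of the claim).* P⁺ follows P, but replaces a second hypothesis by its union with the first. In addition, it checks whether the range of the input is a new language. This is decidable: a new language contains a token of the last layer, and from that token the entire block can be computed. When the range is a new language, P⁺ outputs this language, provided that it contains all previous hypotheses. In either case P⁺ then stops.

All runs are strong-monotonic. New languages are maximal, so the additional rule never applies on a text for a language of 𝓛. On such texts the successful runs of P remain successful.

Now let the target be a new language B(β,v,j) ∪ {z_i}. Consider the runs with role ∞ and the good runs with g(v) = j and g(c) = j − d(c,v). They have total probability r and output only subsets of the target. By the additional rule they are successful. This proves the claim.

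Part (a) follows. Only finitely many blocks have r_m < p, and each contains finitely many finite languages. We store these in a table. On these blocks, the learner outputs a fixed index for a language whenever the range of the input equals that language.

For (b), suppose that (P_e, G_e) identifies 𝓛 or 𝓛⁺ with probability p, where G_e is total and class preserving. Choose m ≥ e with r = r_m < p, and consider the block (m,e).

**Claim 4.** *Procedure 𝓘 releases all layers, and Pr(Ω) ≤ r(2−δ).*

*Proof (of the claim).* Since G_e is total, 𝓘 can get stuck only in a call Search(σ′, w, Ω′). Suppose it does. Then no further layer is released, and σ′w^∞ is a text for a language L of the block. In Stage i ≤ k+1 this language is {w₀,…,w_{i−1}}, and in Stage k+2 it is {w₀,…,w_k, b_v}.

For each C ∉ Ω′, the run on σ′ has output a hypothesis containing some $u_{l,1-\alpha_l}\notin L$. So all successful coin-oracles lie in Ω′. They have probability at least p > r, and each eventually outputs a hypothesis containing w. By continuity of the measure, the search ends, a contradiction.

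Each hypothesis H_i(C) contains a string of the block. By class preservation it is a language of the block, so it contains exactly one of u_{i,0} and u_{i,1}. Hence each of the first k stages removes probability at least r/2. By (1), Pr(Ω) ≤ 1 − kr/2 = r(2−δ). This proves the claim.

Let α = (α₁,…,α_k). For v ∈ Γ(c) and j ∈ ℤₙ, fix a text τ_{v,j} for B(α,v,j) that extends σ^v. Let s(C,v) be the number of j for which P_e^C is successful on τ_{v,j}.

For C ∈ X, the hypothesis H(C) belongs to the block and therefore contains some token z_{i(C)}. Set

$$M_v=\{C\in X\mid f_C(v)\ne i(C)+d(c,v)\}.$$

By (2), the average of Pr(M_v) over v ∈ Γ(c) is at least (1−γ) Pr(X) ≥ (1−γ)r.

A successful run outputs only subsets of its target. This has three consequences.

- If C ∉ Ω, then s(C,v) = 0.
- If C ∈ X, then success on τ_{v,j} requires j = i(C) + d(c,v).
- If C ∈ Y_v, then success on τ_{v,j} requires j = f_C(v). Indeed, H^v(C) is a language of the block containing b_v, so it contains $y_{f_C(v)}$.

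Thus s(C,v) ≤ 1 on X ∪ Y_v, and s(C,v) = 0 on M_v ∩ Y_v. Since n ≥ 2, every C ∈ Ω satisfies

$$s(C,v)\le n-(n-1)\mathbf 1_{Y_v}(C)-\mathbf 1_{M_v}(C).$$

Integrating over Ω and averaging over v ∈ Γ(c), we obtain

$$np\le nr(2-\delta)-(n-1)r-(1-\gamma)r=nr ,$$

because γ = nδ. This contradicts p > r. ⋄

**Corollary 2.2.2.** *Every rational r ∈ (0, 2/3] is the critical probability of a family of height at most 2. Moreover,*

$$ESMON^{st}_{prob}(r)\setminus\bigcup_{q>r}SMON_{prob}(q)\ne\emptyset .$$

PROOF. Apply Theorem 2.2.1 to the constant sequence r. ⋄

**Corollary 2.2.3.** *Let 0 < p < q ≤ 1. Then $SMON_{prob}(p)=SMON_{prob}(q)$ iff p > 2/3. The same holds for the classes $SMON^{st}_{prob}$.*

PROOF. If p ≤ 2/3, apply Corollary 2.2.2 to a rational r ≤ 2/3 with p ≤ r < q. If p > 2/3, apply Theorem 1.2.2. ⋄

Nonconstant sequences show that the hierarchy jumps on both sides of each recursive probability up to 2/3.

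**Corollary 2.2.4.** *For every recursive real r ∈ (0, 2/3],*

$$\bigcup_{q>r}SMON_{prob}(q)\ \subsetneq\ SMON_{prob}(r)\ \subsetneq\ \bigcap_{0<p<r}SMON_{prob}(p).$$

PROOF. Apply Theorem 2.2.1 to a nonincreasing sequence and to a strictly increasing sequence, each converging to r. ⋄

# 3 Probabilistic Learning of Inclusion-free Families

We now show that height 2 is optimal in Corollary 2.2.2.

A *PFIN-machine* reads the values f(0), f(1), … of a function and outputs at most one program. Every program it outputs, on any input, must compute a total function. PFIN⟨p⟩ denotes the collection of all classes U of recursive functions such that some probabilistic PFIN-machine outputs a correct program with probability at least p on each f ∈ U.

Let 𝒜 be the least set that contains 1 and is closed under the following rule. Suppose that p₁,…,p_s ∈ 𝒜, p ∈ (0,1] and q₁,…,q_s ∈ [0,1] satisfy

$$\sum_i q_i=p\qquad\text{and}\qquad p_i=\frac{p}{q_i+1-p}\quad(1\le i\le s). \tag{3}$$

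Then p ∈ 𝒜.

**Theorem 3.0.1** (Ambainis [1]). *The set 𝒜 consists of rationals and is well-ordered by >, with order type ε₀. Every p ∈ (0,1] lies in an interval (p⁻, p⁺] whose endpoints are consecutive members of 𝒜, and PFIN⟨·⟩ is constant on this interval. The members of 𝒜 above 1/2 are the numbers n/(2n−1), n ≥ 1.*

## 3.1 Simulation

Two difficulties prevent a direct application of this theorem. A text does not supply the characteristic function of the target. Also, the programs of a simulating PFIN-machine need not describe languages of the family. The next lemma deals with both.

**Lemma 3.1.1.** *Let 𝓛 ∈ SMON_prob(p) be inclusion-free. Suppose that PFIN⟨η⟩ = PFIN⟨q⟩ for a rational η with 0 < η < p. Then 𝓛 ∈ SMON_prob(q).*

PROOF. Let P identify 𝓛 with probability p with respect to a class preserving hypothesis space. Fix a rational θ with η < θ < p.

By the *hypothesis of C* we mean the first hypothesis of P^C. On a successful run it equals the target, since 𝓛 is inclusion-free. A hypothesis is *refuted* once a string outside it has been read. Again by inclusion-freeness, every incorrect hypothesis is eventually refuted.

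*Active coin-oracles.* Let w₀, w₁, … enumerate Σ*. For a nonempty finite sequence σ and a bit string β, form σ[β] by appending one string to σ for each t < |β|. This string is w_t if β_t = 1, and the first entry of σ otherwise.

Let T(σ,β) be the set of all C such that P^C has produced its first hypothesis on σ[β], this hypothesis contains range(σ), and its characteristic sequence begins with β. This is a computable clopen set.

Define the *active set* S(σ,β) recursively. For the empty string ε, let S(σ,ε) = T(σ,ε). For a bit b, let

$$S(\sigma,\beta b)=S(\sigma,\beta)\cap T(\sigma,\beta b),$$

unless this intersection has probability at most η while Pr(T(σ,βb)) > θ. In that case we *refill* by setting S(σ,βb) = T(σ,βb).

Along an infinite bit sequence ψ, a coin-oracle leaves the active set only when its hypothesis disagrees with a bit, and then it never returns. Each refill therefore adds previously inactive coin-oracles of probability greater than θ − η. So there are only finitely many refills, and only finitely many hypotheses are involved. We obtain:

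(+) The sets S(σ, ψ↾t) are eventually constant. The hypothesis of every member of the final set has characteristic sequence ψ.

*Returning to the family.* Suppose that T(σ,ε) ≠ ∅ and that ψ is recursive. If no set S(σ, ψ↾t) is empty, let R(σ,ψ) be the language with characteristic sequence ψ. Otherwise, take the least t with S(σ, ψ↾(t+1)) = ∅, and let R(σ,ψ) be the hypothesis of the leftmost member of S(σ, ψ↾t).

By (+), R(σ,ψ) belongs to the range of 𝓛 in both cases. It is decidable uniformly in σ and a program for ψ. To decide w_s, compute the active sets up to length s+1. If all are nonempty, answer ψ(s). Otherwise use the selected hypothesis.

*A function learner.* Regard the function values 0 and 1 as bits, and larger values as codes of *headers* (σ,z) with z ∈ ℕ.

With coin-oracle C, the machine P′ waits for the first initial segment of its input that ends in a header (σ,z) followed by a possibly empty bit string β with C ∈ S(σ,β). It then outputs a program that reproduces the input through this header and continues with the characteristic sequence of the hypothesis of C.

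P′ is a PFIN-machine. Let U be the class of recursive functions on which it succeeds with probability at least η. By assumption, some PFIN-machine Q′ learns U with probability q. By delaying Q′, we may assume that its possible outputs on any finite input form a computable finite set.

*From texts to functions.* Given a text τ for a language L of 𝓛, we compute a function f in phases, without flipping coins.

At the start of a phase, let σ′ be the sequence σ[β] reached in the preceding phase. In the first phase, σ′ is empty. Read further in τ until the whole part τ_x read so far satisfies Pr(T(σ′τ_x, ε)) > θ. This happens because σ′τ is a text for L.

Put σ = σ′τ_x and β = ε, and append a header (σ,z) to f. Choose z so that this value contradicts every program that Q′ can have output on the preceding part of f. This is possible because these finitely many programs are total.

Now repeatedly read one more string of τ and apply the first applicable rule, if any. Here t = |β|.

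(A) If the hypotheses of all members of S(σ,β) are refuted, start a new phase.

(B) If w_t has been read, append 1 to f and to β.

(C) If all hypotheses of members of S(σ,β) that contain w_t are refuted, append 0 to f and to β.

If w_t ∈ L, the condition of (B) eventually holds. Otherwise the condition of (C) eventually holds. Hence f is total.

**Claim.** *There is a last phase, its bits form the characteristic sequence of L, and f ∈ U.*

*Proof (of the claim).* The inputs given to P extend one another, so each coin-oracle keeps its hypothesis through all phases. By (B) and (C), a coin-oracle leaves the active set only when its hypothesis is refuted. By (A), all hypotheses active during a phase are therefore refuted when that phase ends.

It follows that the initial active sets of different phases are disjoint. Each has probability greater than θ, so there is a last phase. Let σ be its initial sequence and ψ its infinite bit sequence.

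Rule (A) never applies in this phase. By (+), the final active set S is nonempty, and the common language of its hypotheses is never refuted. This language is L, so ψ is the characteristic sequence of L.

Consequently σ[ψ] is a text for L, and Pr(T(σ, ψ↾t)) > θ for all large t. Since refills cease, Pr(S) > η. No member of S was active in an earlier phase, because its hypothesis is correct. Thus P′ outputs a program for f with every C ∈ S. This proves the claim.

**PIM Q.** On τ, compute f and run Q′ on it. Suppose that Q′ outputs a program φ on an initial segment whose last header is (σ,z), at position s. Then output an index for R(σ,ψ), where ψ(t) = min(1, φ(s+1+t)). If the segment contains no header, output nothing.

**end**

With probability at least q, the program φ computes f. By the choice of the numbers z, it was then output in the last phase. All active sets of that phase are nonempty, so R(σ,ψ) = L. Since Q makes at most one conjecture, it is strong-monotonic.

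The possible outputs φ of Q′ form a recursively enumerable set of total programs. As hypothesis space, take 𝓛 together with the languages R(σ,ψ) for all these φ, all s, and all σ with T(σ,ε) ≠ ∅. This space is uniformly decidable and class preserving. ⋄

## 3.2 The critical probabilities

**Theorem 3.2.1.** *Every inclusion-free indexed family has a critical probability, which lies in 𝒜 ∪ {0}. Conversely, every r ∈ 𝒜 is the critical probability of an inclusion-free indexed family.*

PROOF. Let 𝓛 be inclusion-free. If it is not identifiable with any positive probability, its critical probability is 0. Otherwise let r be the supremum of all p with 𝓛 ∈ SMON_prob(p). Let (r⁻, r⁺] be the interval from Theorem 3.0.1 that contains r, and choose a rational η with r⁻ < η < r. Lemma 3.1.1 gives 𝓛 ∈ SMON_prob(r⁺). Hence r = r⁺ ∈ 𝒜, and the supremum is attained.

For the converse, we adapt the tree diagonalization of Kummer [11] and Ambainis [1]. A derivation of r ∈ 𝒜 is a finite tree. Let x_ν be the reciprocal of the probability at the node ν. Then x_ν = 1/r at the root and x_ν = 1 at the leaves. By (3), the children ν′ of an inner node ν carry rational weights λ_{ν′} ≥ 0 with sum 1 such that

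$$x_{\nu'}=x_\nu-1+\lambda_{\nu'} .$$

We use one block for each pair (P_e, G_e), with releases and Search as in the proof of Theorem 2.2.1. The tokens are the nodes of the tree, and the layers are its levels. For each leaf, the block contains the language of all released nodes on the path from the root to that leaf. This gives an inclusion-free indexed family.

The procedure releases the root and starts there, with σ empty and Ω = {0,1}^∞. At a leaf it stops. At an inner node ν, it calls Search(σ, ν, Ω), replaces σ by the returned sequence, and releases the next layer. With X and H as returned, it looks for a child ν′ such that

$$X'=\{C\in X\mid \nu'\in H(C)\}\quad\text{satisfies}\quad\Pr(X')\le\lambda_{\nu'}\Pr(X).$$

It then removes X ∖ X′ from Ω and moves to ν′.

Suppose that (P_e, G_e) is a class preserving learner with success probability greater than r. Each H(C) contains exactly one child of ν, so a suitable ν′ exists. As in Claim 4, all searches end. Each move removes probability at least (1−λ_{ν′})r, so Pr(Ω) ≤ r x_ν holds at every visited node. At the final leaf ν we have Pr(Ω) ≤ r. But only members of Ω can be successful on the text σν^∞, a contradiction.

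It remains to identify the family with probability r. Put t_ν = 1 + 1/r − x_ν. Then t_ν = 1 at the root, t_ν ≤ 1/r everywhere, and t_{ν′} = t_ν + 1 − λ_{ν′} for each child ν′ of ν.

Let D be a common denominator of the numbers x_ν. The learner draws ξ uniformly from the multiples of 1/D in [0, 1/r). It waits until the input contains a node ν with ξ < t_ν, and takes the first node with this property on the path from the root to ν. From there it walks down to a leaf, choosing children according to their weights. It outputs the language of that leaf.

For each node ν of the target, the walk visits ν with probability r. This is clear for the root. For a child ν′, induction gives the probability rλ_{ν′} + r(1−λ_{ν′}) = r, where the second term counts the walks that start at ν′. A walk that visits the deepest node of the target yields a correct hypothesis. ⋄

**Corollary 3.2.2.** *Meyer's conjecture holds for inclusion-free families. If such a family belongs to $SMON_{prob}(p)$ with p > (n+1)/(2n+1), n ≥ 1, then it belongs to $SMON_{prob}(n/(2n-1))$. Each number n/(2n−1) is the critical probability of such a family.*

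PROOF. Combine Theorems 3.0.1 and 3.2.1. ⋄

# Summary and Conclusions

The class preserving strong-monotonic hierarchy is constant on (2/3, 1] and strictly decreasing on all of (0, 2/3]. Freedom to choose the enumeration of a family thus removes the density of the proper hierarchy only above 2/3. The density that remains is caused by inclusions between the languages. Without inclusions, the hierarchy is that of Popperian finite learning. With chains of two languages, every rational in (0, 2/3] is critical.

We have not determined exactly which irrational numbers are critical probabilities. We also leave open whether height 2 suffices for the separations when every run has to be strong-monotonic.
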